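# Generic Divergence and the Exact Adaptation Order in High-Order Secondary Defense of AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent secondary defense for AC microgrids passes the absolute neighborhood error of each inverter through $\gamma$ integrators and uses the output as the amplitude of a compensating signal. It was stated to keep the containment error ultimately bounded under every input attack with a bounded $\gamma$th derivative. This paper determines what the law actually withstands. We use the error model for which it was proposed, with constant leader signals and no saturation, and take nonnegative initial integrator states.

First, let $\gamma\ge2$, let the network be undirected, and let all inverters use the same exponential smoothing function. Then any fixed polynomial attack of degree $\gamma$, on one or more inverters, makes the error unbounded from almost every initial state, whatever the gains. Second, on every digraph in which the leaders reach all inverters, the error is bounded under all attacks with a bounded $k$th derivative ($k\ge1$) if and only if $\gamma\ge\min\{2k-1,k+2\}$. The worst-case growth is of order $t^{k-1}$ for $\gamma\le k$. For $\gamma=k+1\ge4$ it is $o(t^{(k-2)/4})$, and this cannot be improved.

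**Index Terms:** Adaptive control, bursting, containment, microgrids, unbounded attacks.

## I. Introduction

Distributed secondary control restores the frequency and voltage of an islanded microgrid through a sparse communication network. Its input channels are exposed to false data injection, and an injected signal need not be bounded. Resilient controllers therefore try to compensate for growing attacks without knowing their size. The designs in [2], [3] do so for attacks with a bounded first derivative.

Wang, Rajabinezhad and Zuo [1] proposed to reach faster attacks by raising the order of the adaptation. The classical monotone law $\dot\chi=\beta|\zeta|$ of adaptive sliding mode control [4] becomes $\chi^{(\gamma)}=\beta|\zeta|$. Theorems 1 and 2 of [1] assert that the error is then uniformly ultimately bounded (UUB) whenever the $\gamma$th derivative of the attack is bounded.

Ref. [5] continues this work with polynomially unbounded attacks and link faults, and [6], [7] propose different adaptive laws for exponentially growing attacks. Ref. [8] obtains asymptotic containment of commands on digraphs, with a bounded exogenous injection. Funnel controllers [9] enforce prescribed error bounds through gains that become singular at the boundary, and the barrier-function controllers of [10] do so for unbounded perturbations. Our results concern the law as written in [1].

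That law matches one integrator to each derivative of the attack, as an internal model would. Its integrators, however, are driven by a nonnegative signal, so an overshoot can never be taken back. This raises a question that, to our knowledge, has not been studied: *what does such a one-sided chain do against a polynomial of its own order, and how many integrators are really needed?* The contributions of this paper are as follows.

- For $\gamma\ge2$, on undirected networks with a common exponential smoothing function, we show that a fixed polynomial attack of degree $\gamma$ gives an unbounded error from almost every initial state. One compromised inverter suffices, and the attacker needs no measurements. The level that [1] identifies as an ultimate bound is an unstable equilibrium.
- On leader-reachable digraphs, we find the worst-case growth of the error for every adaptation order $\gamma$ and attack order $k$. The least sufficient orders for $k=1,2,3,4,5,\dots$ are $1,3,5,6,7,\dots$. In particular, the boundedness asserted in [1] holds for $\gamma=1$ and fails for every $\gamma\ge2$.
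- We identify a second failure mechanism, which survives the addition of one integrator when $k\ge3$. An attack that only grazes the adaptive gain creates spikes that are tall but have too little area to drive the adaptation. Their sharp growth exponent is $(k-2)/4$.

Bursting is a classical phenomenon in adaptive systems, where it is usually caused by a lack of excitation [11]. Here it occurs although the gain never decreases. Our proof that bounded solutions converge uses passivity and Popov-type multipliers, in the spirit of the dichotomy criteria in [12]. The measure-zero argument is the cone argument of stable manifold theory.

Section II fixes the notation, Section III recalls the controller, and Section IV formulates the problem. Section V contains the theorems and their proofs. Section VI applies them to the benchmark of [1], and Section VII concludes.

## II. Preliminaries on Graph Theory and Notations

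The inverters form the set $\mathscr F=\{1,\dots,N\}$, and the two leaders form the set $\mathscr L$. The edge weights are $a_{ij}\ge0$, the Laplacian is $\mathcal L$, and the pinning gains are $g_{ir}\ge0$. Given coupling gains $c_i>0$, put
$$H=\mathcal L+\operatorname{diag}\Big(\sum_{r\in\mathscr L}g_{ir}\Big),\qquad M=\operatorname{diag}(c_i)H .$$

***Assumption* 1:** Every inverter can be reached from some leader by a directed path.

Under this assumption $H$ and $M$ are nonsingular M-matrices, so their off-diagonal entries are nonpositive and their inverses are entrywise nonnegative [13]. Hence $\pi=M^{-1}\mathbf 1_N$ has positive entries. If the graph is undirected, that is, $a_{ij}=a_{ji}$, then $H$ is symmetric positive definite.

We write $x^\pm=\max\{\pm x,0\}$ and use $\|\cdot\|$ for the Euclidean norm. The unsubscripted letters $c,C$ denote positive constants that may change from line to line.

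## III. Secondary Control with High-Order Adaptive Defense

The droop laws $\omega_i=\omega_{n_i}-m_{P_i}P_i$ and $v_{odi}=V_{n_i}-n_{Q_i}Q_i$ receive their setpoints from the secondary layer. The two secondary loops have the same form, so let $x_i$ stand for either $\omega_{n_i}$ or $V_{n_i}$. It obeys $\dot x_i=u_i+\Delta_i$, where $\Delta_i$ is the attack. The neighborhood error is
$$\zeta_i=c_i\Big(\sum_{j\in\mathscr F}a_{ij}(x_j-x_i)+\sum_{r\in\mathscr L}g_{ir}(x_{ir}-x_i)\Big),$$
where $x_{ir}$ is the signal of leader $r$ at inverter $i$. As in the stability analysis of [1], these signals, which include the local droop terms, are treated as constant.

The containment error $e$ is the deviation of $x$ from the point at which $\zeta=0$. With the input $u_i=\zeta_i+\Lambda_i$ of [1], the closed loop is
$$\dot e_i=\zeta_i+\Lambda_i+\Delta_i,\qquad \zeta=-Me, \tag{1}$$
$$\Lambda_i=\frac{\chi_i\zeta_i}{|\zeta_i|+\eta_i},\qquad \chi_i^{(\gamma)}=\beta_i|\zeta_i|, \tag{2}$$
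where $\beta_i>0$ and $\gamma\ge1$ is an integer.

***Assumption* 2:** The smoothing functions $\eta_i$ are continuous, and $0<\eta_i(t)\le\eta_0\exp(-\alpha t)$ for some $\eta_0,\alpha>0$.

The state consists of $e$ and the $\chi_i^{(l)}$ with $0\le l<\gamma$. The vector field is locally Lipschitz on $\mathbb R^{N(\gamma+1)}$ and grows at most linearly. For a piecewise continuous attack, solutions are therefore unique and exist on $[0,\infty)$.

## IV. Problem Formulation

An initial state is called *admissible* if $\chi_i(0)>0$ and $\chi_i^{(l)}(0)\ge0$ for $1\le l<\gamma$. All these quantities are then nondecreasing in time. Every solution below starts from an admissible state.

***Definition* 1:** For an integer $k\ge1$ and $\kappa>0$, the class $\mathcal D_k(\kappa)$ consists of the attacks $\Delta\in C^k([0,\infty);\mathbb R^N)$ with $|\Delta_i^{(k)}|\le\kappa$ for all $i$. Put $\mathcal D_k=\bigcup_{\kappa}\mathcal D_k(\kappa)$.

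The attack class of [1] is $\mathcal D_\gamma$.

***Definition* 2:** The law (2) *withstands* $\mathcal D_k$ if $e$ is bounded for every $\Delta\in\mathcal D_k$ and every admissible initial state.

We ask for which pairs $(\gamma,k)$ this holds, how fast the error can grow otherwise, and whether failure at $k=\gamma$ is exceptional or typical. We measure the error and the *gain deficit* by
$$W=\max_i\frac{|e_i|}{\pi_i},\qquad w_i=|\Delta_i|-\chi_i .$$
Note that $W$ is a norm of $e$, so $|\zeta_i|\le CW$.

## V. Resilience Limits of the High-Order Defense

Assumptions 1 and 2 are in force throughout this section.

### A. Basic Estimates

***Lemma* 1:** If $\Delta_i$ does not change sign on a compact interval $I$, then
$$\int_I w_i\le 2\pi_i\max_IW+\int_I|\zeta_i|\le C(1+|I|)\max_IW, \tag{3}$$
where $C$ depends only on $M$. For continuous $\Delta_i$, this applies whenever $w_i>0$ on $I$.

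***Proof*:** Let $\sigma$ be the sign of $\Delta_i$ on $I$. Since $|\Lambda_i|\le\chi_i$, we have $\sigma\dot e_i\ge w_i-|\zeta_i|$. Integrate over $I$. ∎

Define
$$\lambda=\frac1{2\max_i\pi_i},\qquad \mu=\min\{\lambda,\alpha/3\},\qquad \rho(t)=\exp(-\mu t),\qquad U=(W-\rho)^+.$$

***Lemma* 2:** Suppose that $|\Delta_i(t)|\le K(1+t)^k$ for all $i$ and $t$.

(i) We have $W(t)\le\max\{W(0),K(1+t)^k\}$. On any interval where $\Delta=0$, we have $\dot W\le-2\lambda W$ almost everywhere.

(ii) There is a time $t_0$, depending on the attack only through $K$ and $k$, with the following property. At almost every $t\ge t_0$ with $U(t)>0$, some index $i$, called *active*, satisfies
$$|\zeta_i|\ge W,\qquad \dot U\le-\lambda U+\frac{w_i^+-\tfrac12w_i^-}{\pi_i}. \tag{4}$$

***Proof*:** The function $W$ is locally Lipschitz. At a time when $W>0$ and both $W$ and $e$ are differentiable, choose $i$ and $\sigma=\pm1$ with $\sigma e_i=\pi_iW$. Then $\pi_i\dot W=\sigma\dot e_i$. The sign pattern of $M$ gives
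$$-\sigma\zeta_i=\sum_jM_{ij}\sigma e_j\ge W\sum_jM_{ij}\pi_j=W .$$
With $\vartheta=W/(W+\eta_i)$, it follows that
$$\pi_i\dot W\le-W-\vartheta\chi_i+|\Delta_i|=-W+\vartheta w_i+(1-\vartheta)|\Delta_i| .$$
This proves (i). If $W>\rho$ and $t$ is large, then $\vartheta\ge\frac12$ and $(1-\vartheta)|\Delta_i|\le\eta_i|\Delta_i|/W\le W/2$. Since $\dot U=\dot W+\mu\rho$ and $\mu\le\lambda$, we obtain (4). ∎

When integrating (4), we also use that $\dot U=0$ almost everywhere on $\{U=0\}$.

***Lemma* 3:** Let $y\ge0$ be continuous and polynomially bounded, and let $b,R>0$. If $y(t)\le b+\frac12\max_{|s-t|\le R}y(s)$ for all $t\ge T$, then $\limsup_{t\to\infty} y(t)\le2b$.

***Proof*:** Iterating $n=\lfloor(t-T)/R\rfloor$ times gives $y(t)\le2b+2^{-n}\max_{[T,2t]}y$. The last term tends to zero. ∎

### B. Divergence Under a Fixed Polynomial Attack

***Theorem* 1:** Let $\gamma\ge2$, let the graph be undirected, and let $\eta_i=\eta=\eta_0\exp(-\alpha t)$ for all $i$. Let $\mathscr A\subseteq\mathscr F$ be nonempty, and put $\mathscr B=\mathscr F\setminus\mathscr A$. Fix a piecewise continuous attack such that, for large $t$, $\Delta_i$ is a polynomial of degree exactly $\gamma$ for $i\in\mathscr A$ and is zero for $i\in\mathscr B$. Let $\zeta_i^*$ be the eventual constant value of $-\Delta_i^{(\gamma)}/\beta_i$.

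(i) If $e$ is bounded and $\chi_i^{(\gamma-1)}(0)>0$ for all $i\in\mathscr B$, then $\zeta(t)\to\zeta^*$.

(ii) For Lebesgue-almost every admissible initial state, $e$ is unbounded.

***Proof*:** In Steps 1–4 we fix a solution satisfying the hypotheses of (i). We work on $t\ge t_1$ with $t_1$ large, and constants may depend on the solution.

Since $\zeta$ is bounded, $\chi_i^{(l)}=O(t^{\gamma-l})$. For $i\in\mathscr B$ we have $\chi_i\ge ct^{\gamma-1}$. For $i\in\mathscr A$, the attack has a constant sign $\sigma_i$, opposite to that of $\zeta_i^*$, and
$$w_i^{(\gamma)}=\kappa_i-\beta_i|\zeta_i|,\qquad \kappa_i:=\beta_i|\zeta_i^*|>0. \tag{5}$$
In particular, $w_i^{(\gamma)}$ is bounded.

*Step 1: two integral bounds.* We claim that, for all $i$ and $t\ge t_1$,
$$\int_t^{t+1}w_i^+\le C,\qquad \int_t^{t+1}w_i^-|\zeta_i|\le C. \tag{6}$$
For $i\in\mathscr B$ we have $w_i^+=0$. For $i\in\mathscr A$, the function $w_i$ differs on $[t,t+1]$ by at most $C$ from a polynomial of degree at most $\gamma-1$. That polynomial is positive on at most $\gamma$ subintervals. Applying Lemma 1 to each of them gives the first bound.

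Next, $\zeta_i\Lambda_i\ge\chi_i(|\zeta_i|-\eta)$. Therefore
$$\frac{d}{dt}\,\tfrac12e^THe=-\sum_i\frac{\zeta_i\dot e_i}{c_i}\le\sum_i\frac{w_i|\zeta_i|+\chi_i\eta}{c_i}.$$
Integrating over $[t,t+1]$ and using the first bound gives the second.

*Step 2: for $i\in\mathscr A$, the functions $w_i,\dots,w_i^{(\gamma-1)}$ are bounded.* Extend $w=w_i$ from $[t_1,\infty)$ to a $C^\gamma$ function on $\mathbb R$ that vanishes for $t\le t_1-1$. Put
$$R(t)=\max_{0\le l<\gamma}|w^{(l)}(t)|^{1/(\gamma-l)} .$$
Suppose that $R$ is unbounded. Choose times $\tau_n\to\infty$ with $R_n:=R(\tau_n)=\max_{t\le \tau_n}R(t)\to\infty$, and set
$$v_n(s)=R_n^{-\gamma}w(\tau_n+R_ns).$$
For $l<\gamma$ and $s\le0$ we have $|v_n^{(l)}(s)|\le1$, with equality at $s=0$ for some $l$. Also $|v_n^{(\gamma)}|\le C$ on $\mathbb R$. A subsequence therefore converges in $C^{\gamma-1}_{\rm loc}(\mathbb R)$ to a function $v\not\equiv0$ for which $v^{(\gamma-1)}$ is Lipschitz.

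The first bound in (6) gives $v\le0$. On a compact interval $J\subset\{v<0\}$ we have $w(\tau_n+R_ns)\le-cR_n^\gamma$ for large $n$. The second bound in (6) then gives $\int_J|\zeta_i(\tau_n+R_ns)|\,ds\to0$. By (5), $v^{(\gamma)}=\kappa_i$ on $\{v<0\}$.

The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. Using this $\gamma$ times gives $v^{(\gamma)}=0$ almost everywhere on $\{v=0\}$. Hence $v^{(\gamma-1)}$ is nondecreasing. Its limit at $-\infty$ is zero, because $v^{(\gamma-2)}$ is bounded there. It cannot become positive, because $v\le0$ on $\mathbb R$. Thus $v^{(\gamma-1)}\equiv0$, so $\{v<0\}$ is empty. This contradicts $v\not\equiv0$.

*Step 3: convergence.* For odd $n$, integration by parts shows that $ff^{(n)}$ is the derivative of a quadratic form in $f,\dots,f^{(n-1)}$. We use this fact in two ways.

*Odd $\gamma$.* Let $e^*=-M^{-1}\zeta^*$ and $V=\frac12(e-e^*)^TH(e-e^*)$. For $i\in\mathscr A$ put
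$$\tilde\Delta_i=\Delta_i+\zeta_i^*,\qquad \tilde w_i=|\tilde\Delta_i|-\chi_i=w_i-|\zeta_i^*| .$$
Since $\tilde\Delta_i$ and $\zeta_i^*$ have opposite signs,
$$(\zeta_i-\zeta_i^*)(\Lambda_i+\tilde\Delta_i)\ge-\tilde w_i|\zeta_i|-\chi_i\eta+\tilde w_i|\zeta_i^*|=\frac{\tilde w_i\tilde w_i^{(\gamma)}}{\beta_i}-\chi_i\eta .$$
For $i\in\mathscr B$ we have $\zeta_i\Lambda_i\ge0$. Consequently,
$$\dot V\le-\sum_i\frac{(\zeta_i-\zeta_i^*)^2}{c_i}-\sum_{i\in\mathscr A}\frac{\tilde w_i\tilde w_i^{(\gamma)}}{c_i\beta_i}+Ct^\gamma\eta .$$
By Step 2, the second sum is bounded and has a bounded primitive. Hence $\zeta-\zeta^*\in L^2$, so $V\in L^1$. Together with $\dot V\le C$, this gives $V\to0$.

*Even $\gamma$.* Let $\Psi(t,z)=|z|-\eta\log(1+|z|/\eta)$, so that $\partial_z\Psi=z/(|z|+\eta)$. For bounded $z$, both $\Psi-|z|$ and $\partial_t\Psi$ are $O(t\eta)$. Define
$$E=\sum_i\frac1{c_i}\Big(\tfrac12\zeta_i^2+\chi_i\Psi(t,\zeta_i)+\Delta_i\zeta_i\Big).$$
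Then $E\ge-\sum_iw_i^+|\zeta_i|/c_i-o(1)$, so $E$ is bounded below. The partial derivative of the $i$th bracket with respect to $\zeta_i$ equals $\dot e_i$. Therefore
$$\dot E=-\dot e^TH\dot e+\sum_i\frac{f_i}{c_i}+O(t^{\gamma+1}\eta),\qquad f_i=\dot\chi_i|\zeta_i|+\dot\Delta_i\zeta_i .$$
There are four cases for $f_i$.

- If $i\in\mathscr A$ and $\sigma_i\zeta_i\le0$, then $f_i=-\dot w_i|\zeta_i|$.
- If $i\in\mathscr A$ and $\sigma_i\zeta_i>0$, then $f_i=-\dot w_i|\zeta_i|+O(t^{\gamma-1})$, while $|\dot e_i|\ge|\Delta_i|\ge ct^\gamma$.
- If $i\in\mathscr B$ and $|\zeta_i|\le\eta$, then $f_i=O(t^{\gamma-1}\eta)$.
- If $i\in\mathscr B$ and $|\zeta_i|>\eta$, then $f_i=O(t^{\gamma-1})$, while $|\dot e_i|\ge\chi_i/2\ge ct^{\gamma-1}$.

Both $O(t^{\gamma-1})$ terms are $o(\dot e_i^2)$. Using (5), we obtain for large $t$
$$\dot E\le-\tfrac12\dot e^TH\dot e+\sum_{i\in\mathscr A}\frac{\dot w_i(w_i^{(\gamma)}-\kappa_i)}{c_i\beta_i}+Ct^{\gamma+1}\eta .$$
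Since $\gamma-1$ is odd, Step 2 shows that the sum has a bounded primitive. Hence $\dot e\in L^2$.

Let $\bar\zeta=\lim\zeta(\tau_n)$ for some $\tau_n\to\infty$. Then $\zeta(\tau_n+\cdot)\to\bar\zeta$ locally uniformly. For $i\in\mathscr B$, the bound $|\zeta_i|\le|\dot e_i|$ gives $\bar\zeta_i=0$. For $i\in\mathscr A$, a subsequence of $w_i(\tau_n+\cdot)$ converges to a bounded function on $\mathbb R$ whose $\gamma$th derivative is the constant $\kappa_i-\beta_i|\bar\zeta_i|$. This constant must vanish. Moreover, $\sigma_i\bar\zeta_i>0$ would give $|\dot e_i|\ge|\Delta_i|$ on $[\tau_n,\tau_n+1]$, contradicting $\dot e\in L^2$. Thus $\bar\zeta=\zeta^*$, which completes the proof of (i).

*Step 4: the unattacked inverters enter the smoothing layer.* Partition $H$ according to $\mathscr A,\mathscr B$, and put
$$\xi=e_{\mathscr B}+H_{\mathscr{BB}}^{-1}H_{\mathscr{BA}}e_{\mathscr A},\qquad Y=(\xi^TH_{\mathscr{BB}}\xi)^{1/2},$$
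$$M_0=\operatorname{diag}(c_i)_{i\in\mathscr A}\big(H_{\mathscr{AA}}-H_{\mathscr{AB}}H_{\mathscr{BB}}^{-1}H_{\mathscr{BA}}\big).$$
If $\mathscr B$ is empty, the terms involving it are omitted. The Schur complement is positive definite, so $M_0$ is nonsingular and has positive trace. We have
$$\zeta_{\mathscr B}=-\operatorname{diag}(c_i)_{i\in\mathscr B}H_{\mathscr{BB}}\xi,\qquad \zeta_{\mathscr A}=-M_0e_{\mathscr A}-\operatorname{diag}(c_i)_{i\in\mathscr A}H_{\mathscr{AB}}\xi . \tag{7}$$
For $i\in\mathscr A$ and large $t$, part (i) gives
$$\Lambda_i=-\sigma_i\chi_i+\frac{\sigma_i\chi_i\eta}{|\zeta_i|+\eta}. \tag{8}$$
Thus $\dot e_i=\zeta_i+\sigma_iw_i+o(1)$ is bounded, and so
$$Y\dot Y\le-\sum_{i\in\mathscr B}\frac{\zeta_i\Lambda_i}{c_i}+CY .$$
If $Y\ge\eta$, some $i\in\mathscr B$ has $|\zeta_i|\ge cY\ge c\eta$. Then $\dot Y\le-c\min_{i\in\mathscr B}\chi_i+C$, and the right side tends to $-\infty$. Hence $Y\le\eta$ eventually.

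We conclude that, for all sufficiently large integers $T$, the solution satisfies
$$\sigma_i\zeta_i\le-\tfrac12|\zeta_i^*|\ \ (i\in\mathscr A),\qquad Y\le\eta,\qquad 1\le\chi_i\le t^{\gamma+1}\ \ (i\in\mathscr F) \tag{9}$$
for all $t\ge T$.

*Step 5: these solutions form a null set.* From now on, constants do not depend on the solution. Take two solutions with bounded error that satisfy (9) for $t\ge T$, and denote their differences by hats. Let $z$ collect $\hat e_{\mathscr A}$ and all $\hat\chi_i^{(l)}$ with $l<\gamma$. Let $X=(\hat\xi^TH_{\mathscr{BB}}\hat\xi)^{1/2}$. The pair $(z,\hat\xi)$ is the full state difference in linear coordinates.

For $i\in\mathscr A$, (8) and (9) give
$$\hat\Lambda_i=-\sigma_i\hat\chi_i+O(t^{\gamma+1}\eta)(\|z\|+X),\qquad \hat\chi_i^{(\gamma)}=-\sigma_i\beta_i\hat\zeta_i .$$
For $i\in\mathscr B$, both solutions have $|\zeta_i|\le C\eta$. The mean value theorem gives
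$$\hat\Lambda_i=D_i\hat\zeta_i+O(\|z\|)\ \text{ with }\ D_i\ge c/\eta,\qquad \hat\chi_i^{(\gamma)}=O(X).$$
Given $\varepsilon\in(0,1)$, take $T$ large. By (7), for $t\ge T$,
$$\dot z=Fz+O(X+\varepsilon\|z\|),\qquad \frac d{dt}X^2\le-\varepsilon^{-1}X^2+CX\|z\| . \tag{10}$$

The constant matrix $F$ has a nilpotent block for the gains in $\mathscr B$. In the variables $y=\hat e_{\mathscr A}$ and $v_i=-\sigma_i\hat\chi_i$, its other block is
$$\dot y=-M_0y+v,\qquad v^{(\gamma)}=-BM_0y,\qquad B=\operatorname{diag}(\beta_i)_{i\in\mathscr A}.$$
The characteristic polynomial of this block is
$$\det\big(s^{\gamma+1}I+s^\gamma M_0+BM_0\big). \tag{11}$$
Its roots sum to $-\operatorname{tr}M_0<0$, so some root has negative real part. Its constant term is nonzero, and it has no linear term because $\gamma\ge2$. The reciprocals of the roots therefore sum to zero. Hence some root has positive real part.

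Choose $\nu>0$ smaller than every positive real part of an eigenvalue of $F$. Solving Lyapunov equations on the stable and unstable subspaces of $F-\nu I$ gives a symmetric matrix $\Pi$ and a vector $z_0$ such that
$$(F-\nu I)^T\Pi+\Pi(F-\nu I)\succeq I,\qquad z_0^T\Pi z_0>0 .$$
Put $q=z^T\Pi z-X^2$. For small $\varepsilon$, (10) yields
$$\dot q-2\nu q\ge\|z\|^2-C\|z\|(X+\varepsilon\|z\|)+\varepsilon^{-1}X^2\ge0 .$$
Since $z$ is polynomially bounded, this forces $q(T)\le0$.

Let $S_T$ be the set of states at time $T$ of the solutions under consideration. The quadratic form $q$ is nonpositive on differences of points in the closure of $S_T$. That closure therefore meets each line parallel to $(z_0,0)$ at most once, and it is null by Fubini's theorem.

The flow from time $T$ back to time $0$ is locally Lipschitz, so the corresponding initial states also form a null set. Take the union over all large integers $T$, and add the hyperplanes $\chi_i^{(\gamma-1)}(0)=0$. By Step 4, the resulting null set contains every admissible initial state with bounded error. ∎

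***Remark* 1:** The proof in [1] deduces $\chi_i\ge|\Delta_i|$ from the condition $|\zeta_i|\ge\kappa_i/\beta_i$. This condition compares only the $\gamma$th derivatives, and only at the instants when it holds. It gives no control of $\chi_i-|\Delta_i|$ after a period of small error, during which the attack can catch up.

### C. Sharp Growth Rates and the Required Order

***Theorem* 2:** Let the digraph, the gains and the admissible initial state be arbitrary, subject to Assumptions 1 and 2.

(a) There are constants $c,C>0$, depending only on $M$, the $\beta_i$, $\gamma$ and $k$, with the following properties. Every $\Delta\in\mathcal D_k(\kappa)$ gives
$$\limsup_{t\to\infty}\frac{W(t)}{t^{k-1}}\le C\kappa .$$
If $\gamma\le k$, then for every $\kappa>0$ and every prescribed inverter, some $\Delta\in\mathcal D_k(\kappa)$ acting on that inverter alone makes this upper limit at least $c\kappa$.

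(b) If $\gamma=k+1$, every $\Delta\in\mathcal D_k$ gives $W(t)=o\big(t^{(k-2)^+/4}\big)$. If also $k\ge3$, then for every positive function $\epsilon(t)\to0$ some $\Delta\in\mathcal D_k$ gives
$$\limsup_{t\to\infty}\frac{W(t)}{\epsilon(t)\,t^{(k-2)/4}}=\infty .$$

(c) If $\gamma\ge k+2$, then $W(t)\to0$ exponentially for every $\Delta\in\mathcal D_k$.

***Proof*:** We use Taylor's formula in the form
$$\chi_i(t)=p(t)+\beta_i\int_T^t\frac{(t-r)^{\gamma-1}}{(\gamma-1)!}|\zeta_i(r)|\,dr,\qquad t\ge T. \tag{12}$$
Here $p$ is the Taylor polynomial of $\chi_i$ of degree at most $\gamma-1$ at $T$. Its coefficients in powers of $t-T$ are nonnegative.

*Upper bound in (a).* Fix $S\ge1$. For large $t$, let $\bar W=\max_{[t-4S,t]}W$ and $L=2\kappa t^{k-1}$. Then $|\dot\Delta_i|\le L$ on this window. We claim that
$$w_i(u)\le3SL+C\bar W/S\qquad\text{for }u\in[t-S,t], \tag{13}$$
with $C$ independent of $S$.

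Suppose that $d=w_i(u)-3SL>0$. For $s\in[u-3S,u]$,
$$w_i(s)\ge d+\chi_i(u)-\chi_i(s)\ge d .$$
Let $I_1=[u-3S,u-2S]$, $I_2=[u-2S,u-S]$ and $Z=\int_{I_2}|\zeta_i|$. By (12), $w_i\ge\beta_iZ/(\gamma-1)!$ on $I_1$. Lemma 1 on $I_1$ gives $Z\le C\bar W$. The first inequality of (3) on $I_2$ then gives $Sd\le2\pi_i\bar W+Z\le C\bar W$. This proves (13).

Integrating (4) over $[t-S,t]$ yields
$$W(t)\le\rho(t)+\big(\exp(-\lambda S)+C/S\big)\bar W+CSL .$$
Choose $S$ so that the coefficient of $\bar W$ is at most $\frac14$, and apply Lemma 3 to $W(t)/t^{k-1}$.

*Part (c).* An index with $\zeta_i\equiv0$ is never active. For any other index, $\chi_i^{(\gamma-1)}$ becomes positive. Then $\chi_i\ge ct^{k+1}$ and $w_i<0$ for large $t$. By (4), $\dot U\le-\lambda U$ eventually.

*Upper bound in (b).* Here $m_i=\chi_i^{(k)}$ satisfies $\dot m_i=\beta_i|\zeta_i|$. Let $\Delta\in\mathcal D_k(\kappa)$. If $m_i$ ever exceeds $\kappa$, then $w_i<0$ eventually. Let $\mathscr S$ be the set of remaining indices. For $i\in\mathscr S$ we have $m_i\le\kappa$, and hence $\zeta_i\in L^1$.

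Fix $S$ with $\exp(-\lambda S)\le\frac18$. For large $t$, put $\theta=t^{(k-2)^+/4}$ and $\bar W=\max_{|s-t|\le S+1}W(s)$. Take $i\in\mathscr S$ and $u\in[t-S,t]$. Choose $\sigma=\pm1$ with $\sigma\Delta_i(u)\ge0$, and let $g=\sigma\Delta_i-\chi_i$.

If $k\ge2$, then $|\ddot g|\le C\theta^4$ on the window. So, on one of the two intervals of length $1/\theta$ with endpoint $u$,
$$w_i\ge g\ge w_i(u)-C\theta^2 .$$
The same holds for $k=1$, where $\theta=1$ and $|\dot g|\le2\kappa$. If the right side is positive, Lemma 1 applies on that interval. In either case,
$$w_i(u)\le C\theta(\theta+\bar W). \tag{14}$$

Fix $\delta>0$, and consider $U_\delta=(U-\delta\theta)^+$ on $[t-S,t]$ with $\theta$ held fixed. Where $U_\delta>0$, the active index has $|\zeta_i|\ge\delta\theta$. Thus (4) and (14) give
$$\dot U_\delta\le-\lambda U_\delta+C\delta^{-1}(\theta+\bar W)\sum_{i\in\mathscr S}|\zeta_i| .$$
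The integral of the sum over $[t-S,t]$ tends to zero. Therefore
$$W(t)\le\rho(t)+\delta\theta+\bar W/8+o(1)(\theta+\bar W).$$
Lemma 3 with $b=2\delta$ gives $\limsup W(t)/t^{(k-2)^+/4}\le4\delta$. Since $\delta$ is arbitrary, the bound follows.

For the lower bounds, fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Each attack will be a sequence of disjoint smooth pulses whose $k$th derivatives have a common bound $\kappa$. Then $|\Delta_i|\le\kappa t^k$, so one time $t_0$ in Lemma 2 serves for all stages.

*Lower bound in (a).* Let the prescribed inverter be inverter 1. The pulses below have $k$th derivative bounded by $a$ times a constant depending only on $k$ and $\psi$. Choose $a>0$ so that this bound equals $\kappa$. It suffices to show that any finite sequence of pulses can be extended to produce an arbitrarily late time $t$ with $W(t)\ge ca\,t^{k-1}$.

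Take $T$ large. The first new pulse, which raises the gain, is
$$\Delta_1=aT^k\psi(4u)\psi(4-4u),\qquad u=(t-T)/T .$$
It is supported in $[T,2T]$ and equals $aT^k$ on $[5T/4,7T/4]$. If $\chi_1(2T)\le aT^k/2$, Lemma 1 on a unit subinterval gives $\max W\ge caT^k$, and the stage is complete.

Otherwise put $s=t-3T$, and let $p(s)$ be the Taylor polynomial of $\chi_1$ at $3T$. Then $p(0)\ge aT^k/2$. Since $\gamma\le k$, the ratio $p(s)/s^{k-1}$ is nonincreasing. Hence $as^k=p(s)$ has a unique positive root $s_*$, which satisfies $s_*\ge T/2$, and
$$as^k\le p(s)\ \ (0\le s\le s_*),\qquad as^k-p(s)\ge as^{k-1}(s-s_*)\ \ (s\ge s_*). \tag{15}$$
The second pulse, which overtakes the gain, is
$$\Delta_1=as^k\psi(s)\psi(3-s/s_*) .$$

Lemma 2(i) gives $W(3T)\to0$ as $T\to\infty$. For $0\le s\le s_*$, all $w_i$ are nonpositive. By (4), the integral of $|\zeta_1|$ over this range also tends to zero as $T\to\infty$.

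Let $\bar W$ be the maximum of $W$ over $s\in[s_*,s_*+2]$. By (12) and (15), for $s\in[s_*+1,s_*+2]$ and large $T$,
$$w_1\ge as_*^{k-1}-o(1)s_*^{\gamma-1}-C\bar W\ge\tfrac12as_*^{k-1}-C\bar W .$$
Either the right side is nonpositive or Lemma 1 applies. Both cases give $\bar W\ge cas_*^{k-1}$. The times concerned satisfy $t\le3T+s_*+2\le8s_*$, so the stage is complete.

*Lower bound in (b).* Begin with a pulse on $[0,1]$ such that $\int\Delta_i\ne-e_i(0)$ for every $i$. With no further attack, $e\to0$ exponentially. No $\zeta_i$ vanishes identically, since that would give $e_i(\infty)=e_i(0)+\int\Delta_i\ne0$. Hence each $m_i=\chi_i^{(k)}$ has a finite positive limit. Wait until all $m_i$ are positive.

We now add pulses at inverter 1 so that the $n$th raises the limit of $m_1$ by at most $2^{-n}$. The $m_i$ then keep a positive lower bound, and $m_1$ keeps a finite upper bound. The constants below may depend on these bounds, but not on $n$, $\delta$ or $T$.

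At stage $n$, choose first a small $\delta\in(0,1]$ and then a large $T$. Let $p$ be the Taylor polynomial of $\chi_1$ at $T$. On $[T,3T]$,
$$\chi_i\ge cT^k\ \ (i\in\mathscr F),\qquad cT^k\le p\le\chi_1,\qquad 0\le p^{(l)}\le CT^{k-l}\ \ (0\le l\le k).$$
Put
$$\theta=T^{(k-2)/4},\qquad h=\delta^2\theta^2,\qquad \tau=\delta/\theta,\qquad s=t-2T .$$
Let $\phi(u)=(1-u^2)\psi(2-2u^2)$. This function is nonnegative, is supported in $[-1,1]$, and satisfies $1-2u^2\le\phi(u)\le1-u^2$ there. Apply the grazing pulse
$$\Delta_1(t)=\big(p(t)+h\big)\,\phi(s/T).$$
The Leibniz rule gives $|\Delta_1^{(k)}|\le C$. Since $h/\tau^2=T^{k-2}$, there are constants $b_1,b_2>0$ such that, for $|s|\le T$,
$$w_i\le h\Big(1-b_1\frac{s^2}{\tau^2}\Big)\ \ (i\in\mathscr F),\qquad \Delta_1-p\ge h\Big(1-b_2\frac{s^2}{\tau^2}\Big). \tag{16}$$

By Lemma 2(i), $U(T)=0$ for large $T$. By (4) and (16), $U$ remains zero until $s=-\tau/\sqrt{b_1}$ and then grows at rate at most $Ch$. For $s\ge2\tau/\sqrt{b_1}$ it falls at rate at least $ch$ until it reaches zero, where it stays. Thus $U\le Ch\tau$, and $U=0$ for all $t\ge T$ outside $|s|\le C\tau$. Consequently,
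$$\int_T^\infty|\zeta_1|\le C\big(h\tau^2+\rho(T)\big)\le C\delta^4 . \tag{17}$$
A small $\delta$ therefore keeps the increase in the limit of $m_1$ below $2^{-n}$.

For $|s|\le\tau$, (12) and the same description of $U$ give
$$\chi_1-p\le CT^k\rho(T)+C\delta^4\tau^k\le h/4$$
when $T$ is large. By (16), $w_1\ge h/4$ on an interval $|s|\le c\tau$. The first inequality of (3), together with (17), shows that on this interval
$$\max W\ge ch\tau-C\delta^4\ge c\,\delta^3T^{(k-2)/4}$$
for large $T$. Since $\epsilon(t)\to0$, we may take $T$ so large that this exceeds $n\,\epsilon(t)t^{(k-2)/4}$ throughout $[T,3T]$. ∎

***Corollary* 1:** Under Assumptions 1 and 2, for any gains, the law (2) withstands $\mathcal D_k$ if and only if
$$\gamma\ge\min\{2k-1,\;k+2\}.$$
Below this order, for every admissible initial state some attack in $\mathcal D_k$ makes $e$ unbounded.

***Proof*:** For $k=1$, part (a) of Theorem 2 gives boundedness for all $\gamma$. For $k\ge2$, it excludes $\gamma\le k$. By part (b), the order $k+1$ succeeds for $k=2$. It fails for $k\ge3$, as the choice $\epsilon(t)=(1+t)^{-1/8}$ shows. Part (c) covers all higher orders. ∎

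***Remark* 2:** The derivative bound $\kappa$ of the grazing attack depends on the initial state. This is unavoidable: if $\chi_i^{(k)}(0)>\kappa$ for all $i$, the argument for (c) gives exponential convergence. Such an initialization requires the defender to know a bound on $\kappa$. The order $k+2$ needs no such knowledge, but after a transient its gain grows like $t^{k+1}$ even when there is no attack.

## VI. Case Study

This section is analytical and involves no simulation. The benchmark of [1] is an undirected ring of four inverters, with inverters 1 and 3 pinned and all weights equal to one. The eigenvalues of $H$ are $2$, $3$ and $(5\pm\sqrt{17})/2$. The frequency loop has $c_i=20$ and $\beta_i=350$, and the attack is $(0.5,0.4,0.5,0.3)\,t^2$ from $t=5$ s onward. We take $\gamma=2$, the least order that [1] allows for this attack, and read its smoothing function as $\eta=\exp(-0.01t)$.

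By Theorem 1(i), every solution with bounded error has
$$\zeta\to\zeta^*=-\tfrac1{350}(1,\,0.8,\,1,\,0.6)^T .$$
The polynomial (11) factors into the cubics $s^3+\ell s^2+350\ell$, where $\ell$ ranges over the eigenvalues of $20H$. Each cubic has an unstable pair of roots, with the following approximate real parts.

| $\ell$ | 8.77 | 40 | 60 | 91.23 |
|---|---|---|---|---|
| Real part of the unstable pair | 4.67 | 3.24 | 2.49 | 1.78 |

By Theorem 1(ii), the error of (1)–(2) is unbounded from almost every admissible initial state, and no retuning of $c_i$ or $\beta_i$ changes this. With $\gamma=3$, Theorem 2(b), applied from the onset of the attack, gives $e\to0$ from every admissible state.

These conclusions are compatible with the simulations in [1]. Over the 30 s horizon reported there, $\eta$ stays above $0.74$, which is more than 250 times $\max_i|\zeta_i^*|$. The unstable linearization (11) describes the later regime in which $\eta$ is negligible.

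## VII. Conclusion

This paper has determined the resilience of the high-order adaptive secondary defense within its error model. For $\gamma\ge2$, on undirected networks with a common exponential smoothing function, a polynomial attack of degree $\gamma$ defeats the law from almost every admissible initial state. On leader-reachable digraphs, attacks with a bounded $k$th derivative require exactly $\min\{2k-1,k+2\}$ integrators. The two ways of falling short have the sharp growth exponents $k-1$ and $(k-2)/4$. We have not determined whether Theorem 1(ii) extends to all such digraphs, or whether almost every trajectory attains the worst-case rate $t^{\gamma-1}$.
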